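# Hardness of Diffusion Guidance Scheduling via Polar Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The guidance weight of a diffusion model is increasingly treated as a function of time to be learned. Azangulov et al. gave this task a precise objective: the gain in log classifier confidence minus $\alpha$ times a path KL divergence. They compared trained schedules with the constant weight $1/\alpha$. We ask how much better than this constant an efficient algorithm can promise to do.

For weights in $[0,W]$ and classes of small prior $p(c)$, we answer the question up to an absolute constant. First, the weight $v=\min(W,1/\alpha)$ approximates the optimum within a factor $O\big(W^2\log(1/p(c))/(1+v)\big)$. Second, improving this factor by more than an absolute constant is NP-hard, even for compactly supported data whose exact scores can be evaluated in polynomial time. The same factor is the largest possible advantage of trajectory-dependent guidance over time-dependent guidance. The proof uses polar codes to build features that the sampler decides in prescribed, narrow time windows, so that a schedule acts as a probabilistically checkable proof.

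## 1 Introduction

Diffusion models generate samples by reversing a noising process (Ho et al., 2020; Song et al., 2021). Conditional generation usually relies on classifier-free guidance (Ho and Salimans, 2022), which adds $w\nabla\log p_t(c|x)$ to the conditional score. The weight $w$ controls how strongly samples are pushed towards the class $c$, and it often helps to vary it with the noise level.

Azangulov et al. (2025) turned the choice of $w$ into a stochastic optimal control problem. Their framework allows $w$ to depend on the sample, but their image experiments optimize a function of time alone, by gradient ascent. Their baseline is the constant $1/\alpha$, which maximizes the instantaneous reward and requires no knowledge of the data.

A schedule has only one parameter per sampling step, so optimizing it looks like a modest task. We ask what fraction of the optimal reward a polynomial-time algorithm can guarantee when the scores are known exactly.

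### 1.1 Related Works

Kynkäänniemi et al. (2024) restrict guidance to an interval of noise levels. Chen et al. (2026) optimize one weight per step against an information-theoretic objective, and Barthakur et al. (2026) learn schedules end to end. Pokle et al. (2026) learn weights that also depend on the state.

For general data, Azangulov et al. (2025), Li and Jiao (2025) and Jiao et al. (2025) show that guidance lowers the mean reciprocal confidence. We know of no earlier result on the computational complexity of choosing a schedule. Gupta et al. (2024) show that diffusion posterior sampling can be intractable. In our setting, the conditional scores are supplied.

Open-loop control of a general Markov decision process is NP-hard (Papadimitriou and Tsitsiklis, 1987) and hard to approximate (Lusena et al., 2001). The idea of treating a control sequence as a proof, read once by a random verifier, goes back to Condon (1993). These reductions are free to design the transition kernel at each step. We may choose only a data distribution and its labels, which then determine the dynamics, the control direction and the reward.

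Li and Chen (2024) study the critical windows in which features emerge during sampling. We need polynomially many such windows at prescribed positions. We obtain them from channel polarization (Arıkan, 2009), using the quantitative analysis of Hassani et al. (2014) and Guruswami and Xia (2015).

### 1.2 Our Contributions

First, we prove that the constant baseline is within a factor of order $\log(1/p(c))$ of every bounded nonnegative guidance rule, for all compactly supported data (Theorem 1).

Second, we prove a matching hardness result (Theorem 2 and Corollary 3). For small priors, the two bounds agree up to an absolute constant, including their dependence on $\alpha$ and $W$. It is even NP-hard to tell whether some schedule makes almost every sample confidently classified or every schedule makes almost none so.

Finally, we determine the worst-case price of ignoring the trajectory (Corollary 4), and we rule out a polynomial-time approximation scheme at every prior (Corollary 5).

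## 2 Background

### 2.1 Diffusion Models via Stochastic Localization

Let $X\sim p$ have compact support in $\mathbb R^d$. Write
$$h(x)=p(c|x),\qquad \pi=p(c)\in(0,1),\qquad \ell=\log(1/\pi).$$

We index sampling by the signal-to-noise ratio, as in Montanari (2023). If $X_t$ is the Ornstein–Uhlenbeck noising process, put $s=1/(e^{2t}-1)$ and $y_s=se^tX_t$. Then $y$ has the law $\mathbb P$ of $(sX+B_s)_{s\ge0}$, where $B$ is an independent Brownian motion. Sampling runs from pure noise at $s=0$ to the clean sample $X=\lim_{s\to\infty}y_s/s$.

Let $(\mathcal F_s)$ be the filtration of $y$. The denoisers $m_s=\mathbb E[X|y_s]$ and $m^c_s=\mathbb E[X|y_s,c]$ determine the two scores by Tweedie's formula, and conversely.

### 2.2 Guidance

Define
$$h_s=p(c|y_s),\qquad G_s=\log\frac{h_s}{\pi},\qquad g_s=\nabla_yG_s=m_s^c-m_s,\qquad A_s=\int_0^s\|g_u\|^2du .$$
Under $\mathbb P$, the process $h_s$ is a continuous martingale, and $N=\int dh_s/h_s$ has quadratic variation $A$.

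Fix $W>0$. A *rule* is a predictable process $w$ with values in $[0,W]$, and a *schedule* is a deterministic rule. The guided sampler is
$$dy_s=(m_s^c+w_sg_s)\,ds+dB_s,\qquad y_0=0 .$$
Its law $P^w$ is given by the stochastic exponential
$$\frac{dP^w}{d\mathbb P}\Big|_{\mathcal F_s}=\mathcal E\Big(\int(1+w)\,dN\Big)_s. \tag{1}$$
Itô's formula now gives Lemma 1 of Azangulov et al. (2025) in these coordinates:
$$dG_s=\big(\tfrac12+w_s\big)\,dA_s+dM_s,\qquad \langle M\rangle=A, \tag{2}$$
where $M$ is a $P^w$-martingale.

We use three consequences of (2):
$$E^w[A_\infty-A_s\,|\,\mathcal F_s]\le2\log\frac1{h_s},\qquad E^wG_\infty^+\le(1+W)E^wA_\infty+1,\qquad E^wG_\infty^-\le1. \tag{3}$$
The first holds because $G\le\ell$. The second uses $E^w|M_\infty|\le(1+E^wA_\infty)/2$. The third holds because $e^{-G}$ is a supermartingale.

For any two rules,
$$\mathsf{KL}(P^{w'}\|P^w)=\tfrac12E^{w'}\!\int(w'-w)^2dA<\infty.$$
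The laws $P^w$ are therefore equivalent on $\mathcal F_\infty$. In particular, under each of them the sample $X$ exists and $h_\infty=h(X)$.

### 2.3 The Scheduling Problem

For $\alpha\ge0$, the objective of Azangulov et al. (2025), measured from the prior, is
$$R(w)=E^w\log\frac{p(c|X)}{p(c)}-\alpha\,\mathsf{KL}(P^w\|P^0)=\frac12E^w\!\int_0^\infty(1+2w_s-\alpha w_s^2)\,dA_s. \tag{4}$$
Let $\mathrm{OPT}\in[0,\ell]$ be the supremum of $R$ over schedules. The maximizer of the integrand on $[0,W]$ and the maximum value are
$$v=\min(W,1/\alpha),\qquad \gamma=1+2v-\alpha v^2\in[1+v,\,1+2v].$$

Our hard instances are *explicit models*. Their data lie in $\{\pm1\}^d$, and the input consists of circuits for
$$F(y)=\mathbb E\,e^{X\cdot y},\qquad F_c(y)=\mathbb E\,h(X)e^{X\cdot y}.$$
The circuits have polynomial degree. They are built from the inputs $e^{\pm y_i}$, nonnegative rational constants, sums and products. Since $m=\nabla\log F$ and $m^c=\nabla\log F_c$, both scores can be evaluated in polynomial time at every noise level.

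In all complexity statements, $\alpha$, $W$, $\varepsilon$ and $\pi$ are fixed rationals.

## 3 Theoretical Results for Scheduling

We prove Theorem 2 in Section 4 and give all other proofs in Appendix A.

### 3.1 Guarantees for Constant Guidance

**Theorem 1.** *For all compactly supported data and every rule $w$, the following hold.*

1. *$R(w)\le\big(2+7W(1+W\ell)/\gamma\big)\,R(v)$.*
2. *If $R(w)\ge(1-\varepsilon)\ell$ with $\varepsilon\in(0,1)$, then*
$$R(v)\ge\frac{\gamma}{W^2}\log\frac1\varepsilon-o(1).$$
*The error tends to zero as $\ell\to\infty$ with $\alpha,W,\varepsilon$ fixed, uniformly over the data.*

The reason is that $A$ measures both the reward of the baseline and the room that other rules have to depart from it:
$$R(v)=\frac\gamma2E^vA_\infty,\qquad \mathsf{KL}(P^v\|P^w)\le\frac{W^2}2E^vA_\infty.$$

### 3.2 Hardness of Approximation

Part 2 guarantees only a bounded reward when the optimum grows like $\ell$. Our main result shows that this is essentially all one can efficiently guarantee.

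**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $\alpha\ge0$, $W>0$ and $\varepsilon\in(0,\frac12]$, there is $\pi_0>0$ such that, for every $\pi\le\pi_0$, it is NP-hard to distinguish the following two cases for explicit models with $p(c)=\pi$.*

- ***Yes.*** *Some schedule with values in $\{0,W\}$ satisfies*
$$R(w)\ge(1-\varepsilon)\ell,\qquad P^w\big(p(c|X)\ge1-\varepsilon\big)\ge1-\varepsilon .$$
- ***No.*** *Every schedule satisfies*
$$R(w)\le C\frac{\gamma}{W^2}\log\frac1\varepsilon,\qquad P^w\big(p(c|X)\ge\sqrt\pi\big)\le\varepsilon .$$

The probability bounds show that the difficulty remains if (4) is replaced by mean confidence or by classification accuracy.

**Corollary 3.** *Let $\pi$ be sufficiently small and put $\rho=W^2\ell/(2C\gamma)$. Computing a number in $[\mathrm{OPT}/\rho,\mathrm{OPT}]$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability $2/3$ on every input, a piecewise constant schedule with $R(w)\ge\mathrm{OPT}/\rho$.*

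By Theorem 1, the baseline achieves the factor $(14C+o(1))\rho$ as $\pi\to0$. No efficient optimizer, including the adjoint method, can improve this worst-case guarantee by more than an absolute constant.

The next consequence needs no complexity assumption.

**Corollary 4.** *For the parameters of Theorem 2, there is a model in the No case for which some rule has $R(w)\ge(1-\varepsilon)\ell$. Hence, for sufficiently small $\pi$, the supremum over data of $\sup_{\text{rules}}R/\mathrm{OPT}$ is $\Theta(W^2\ell/\gamma)$, with absolute implied constants.*

Some hardness persists even for two balanced classes.

**Corollary 5.** *For all $\alpha\ge0$, $W>0$ and $\pi\in(0,1)$, there is $\eta>0$ such that $\mathrm{OPT}$ cannot be computed to within $\pm\eta$ in polynomial time unless $\mathrm P=\mathrm{NP}$.*

## 4 Running a Verifier Inside the Sampler

We construct data for which the sampler picks a random constraint, reads its variables from the guidance schedule, and continues to gain confidence only if such checks keep succeeding.

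### 4.1 Timed Bits

The first ingredient is a feature that is almost undecided at one noise level and almost decided at a nearby one.

**Lemma 6.** *Let $1\le s_-<s_+\le2$ and $\eta\in(0,\frac12)$ be rational. One can construct a random vector $U$ on a hypercube and a fair sign $\sigma=\sigma(U)$ such that $\mu_s=\mathbb E[\sigma\,|\,sU+B_s]$ satisfies*
$$\mathbb E\mu_{s_-}^2\le\eta,\qquad \mathbb E\mu_{s_+}^2\ge1-\eta .$$
*The construction is deterministic, runs in time polynomial in $1/\eta$, $1/(s_+-s_-)$ and the input length, and outputs circuits for $\mathbb E[e^{U\cdot y}|\sigma=\pm1]$.*

We call $(U,\sigma)$ a *timed bit* for the window $[s_-,s_+]$.

### 4.2 Programs

Fix a rational $0<\beta\le\frac1{10(1+W)}$ and an integer $K$. A *program* with $n$ slots is a layered deterministic automaton that reads signs $\sigma_1,\dots,\sigma_n$ in order. Before reading $\sigma_i$, it declares slot $i$ *active* ($\chi_i=1$) or *passive* ($\chi_i=0$). Its output is
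$$H(\sigma)=\pi\prod_{i=1}^n(1+\beta\chi_i\sigma_i).$$
We require $H\le1$ and $\sum_i\chi_i\le K$ on every input. The partial products, including the factor $\pi$, are called *running products*. They form a martingale for independent fair signs, so $\mathbb EH=\pi$.

To turn a program into a model, put $t_i=1+i/n$. Take independent timed bits $(U^i,\sigma_i)$ for the windows $[t_{i-1},t_i]$, with $\eta=n^{-4}$, and set
$$X=(U^1,\dots,U^n),\qquad p(c|X)=H(\sigma).$$
The function $F$ factorizes over the blocks $U^i$. The function $F_c$ is computed by summing over automaton states one layer at a time. This produces an explicit model with prior $\pi$, in time polynomial in the size of the program.

Up to a vanishing error, the guided sampler runs the program on coins whose biases are set by $w$.

**Proposition 7.** *Fix $\pi,W,\beta,K$. For each program there are $\mathcal F_{t_i}$-measurable signs $\tilde\sigma_i$, an increasing process $\tilde A$ that grows only on $[1,2]$, and laws $\tilde P^w$ with the following properties. Activity refers to the run on $\tilde\sigma$.*

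1. *Let $\tilde h_s=\mathbb E[H(\tilde\sigma)|\mathcal F_s]$ and $\tilde G=\log(\tilde h/\pi)$. Then $\tilde h_{t_i}$ is the running product after slot $i$. Relations (2) and (3) hold for $\tilde h,\tilde G,\tilde A$ under $\tilde P^w$.*

2. *Let $w$ be a schedule, and condition on $\tilde\sigma_1,\dots,\tilde\sigma_{i-1}$ under $\tilde P^w$.*
   - *If slot $i$ is passive, then $\tilde\sigma_i$ is fair and $\tilde A$ is constant on window $i$.*
   - *If it is active, the joint law of $\tilde\sigma_i$ and the increments of $\tilde A$ on the window depends only on the timed bit and on $w$ restricted to the window. The expected increase of $\tilde A$ is at most $2\beta^2$.*
   - *In the active case, the mean $\theta_i$ of $\tilde\sigma_i$ is at most $\frac12$. It equals $\beta$ if $w=0$ on the window, and is at least $\beta+W\beta/2$ if $w=W$ there.*

   *The same holds for rules that choose a schedule for window $i$ as a function of the earlier signs.*

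3. *As $n\to\infty$, the law of $p(c|X)$ under $P^w$ and the law of $H(\tilde\sigma)$ under $\tilde P^w$ are at total variation distance $o(1)$, and*
$$E^w\!\int f\,dA=\tilde E^w\!\int f\,d\tilde A+o(1).$$
*Both errors are uniform over programs, rules $w$ and predictable $f$ with $|f|\le1$.*

We call $\tilde P^w$ the *ideal* law. Define the ideal reward $\tilde R$ by the last expression in (4), with $\tilde E^w$ and $\tilde A$. Part 3 gives $R=\tilde R+o(1)$. Appending passive slots makes this error smaller than any fixed constant.

### 4.3 Proof of Theorem 2

We use the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) in the following form. There is an absolute constant $q\ge4$ for which this problem is NP-hard: given a list of $2^r$ Boolean constraints, each on at most $q$ variables, distinguish the case where one assignment satisfies all of them from the case where every assignment satisfies at most a fraction $1/16$.

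**The program.** Choose a rational $0<\beta\le\min\big(\varepsilon,\frac1{10(1+W)}\big)$ and put
$$k=\Big\lceil\frac{32\log(8q/\varepsilon)}{W^2\beta^2}\Big\rceil,\qquad J=\lceil2\log_2\ell\rceil .$$
The program plays up to $J$ rounds, each on fresh slots. A round has three steps.

1. The signs of $r$ passive slots select a constraint.
2. Each variable in turn receives a group of $k$ slots. The group is active exactly when the variable occurs in the selected constraint. An active group *reads* $1$ if its average sign exceeds $\beta+W\beta/4$, and reads $0$ otherwise.
3. The round passes if these readings satisfy the constraint, and fails otherwise.

As soon as failed rounds outnumber passed rounds, the program *rejects*, and all later slots are passive. If it survives $J$ rounds, it enters a *payoff phase* of $Q$ slots. These are active as long as the running product is at most $1/(1+\beta)$.

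Take $\ell$ large enough that $qkJ\log\frac1{1-\beta}\le\ell$. The running product then stays in $[\pi^2,1]$ during the rounds, and $H\le1$ always.

For independent signs of mean $\beta$, the increments $\log(1+\beta\sigma_i)$ have positive mean. We can therefore fix $Q$ so that, with such signs, a running product started anywhere in $[\pi^2,1]$ exceeds $1/(1+\beta)$ within $Q$ steps with probability at least $1-\varepsilon/8$.

At most $K=qkJ+Q$ slots are active, and $K$ does not depend on the constraint list. The automaton stores the current constraint and a bounded amount of other information. The reduction therefore takes polynomial time.

**Satisfiable lists.** Fix a satisfying assignment. Let $w=W$ on the groups of variables assigned $1$, and let $w=0$ elsewhere. We work under $\tilde P^w$.

By Proposition 7 and Hoeffding's inequality, an active group misreads its variable with probability at most
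$$e^{-kW^2\beta^2/32}\le\frac{\varepsilon}{8q}.$$
Given the earlier rounds, each played round thus fails with probability at most $\delta=\varepsilon/8$. By gambler's ruin, the program rejects with probability at most $\delta/(1-\delta)\le\varepsilon/4$. Including the payoff phase,
$$\tilde P^w\Big(H>\frac1{1+\beta}\Big)\ge1-\frac{3\varepsilon}8,\qquad\text{where }\frac1{1+\beta}\ge1-\varepsilon .$$

Guidance is nonzero on at most $qkJ$ active slots. Using $\tilde E^w\tilde G_\infty^-\le1$, we obtain
$$\tilde R(w)\ge\Big(1-\frac{3\varepsilon}8\Big)(\ell-1)-1-\alpha W^2\beta^2qkJ .$$
Since $J=O(\log\ell)$, this is at least $(1-\varepsilon/2)\ell$ for large $\ell$. Part 3 of Proposition 7 gives the Yes case.

**Lists of value at most $1/16$.** Fix any schedule and any round. The reading of a group, when the group is active, has a law determined by the numbers $\theta_i$ of its slots. This law does not depend on the selected constraint or on earlier signs.

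Draw one independent bit per variable from these laws. The round has the same outcome distribution as testing this random assignment against an independent uniform constraint. It therefore passes with conditional probability at most $1/16$. This is the step that requires $w$ to depend on time alone.

Surviving $j$ rounds requires at least $j/2$ passes, which has probability at most $2^j16^{-j/2}=2^{-j}$. So the expected number of rounds played is at most $2$, and the payoff phase is reached with probability at most $\ell^{-2}$.

A played round adds at most $2\beta^2qk$ to $\tilde A$ on average. By (3), the payoff phase adds at most $2\log\pi^{-2}=4\ell$ on average when it is reached. Hence
$$\tilde E^w\tilde A_\infty\le4\beta^2qk+\frac4\ell\le\frac{132\,q\log(8q/\varepsilon)}{W^2}+\frac4\ell .$$

Since $q$ is absolute and $\varepsilon\le\frac12$, there is an absolute $C$ such that, for large $\ell$ and $n$,
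$$E^wA_\infty\le\frac{2C}{W^2}\log\frac1\varepsilon .$$
The reward bound follows from $R(w)\le\frac\gamma2E^wA_\infty$. Finally, (3) and Markov's inequality give
$$P^w\big(p(c|X)\ge\sqrt\pi\big)=P^w(G_\infty\ge\ell/2)\le\frac{2\big((1+W)E^wA_\infty+1\big)}{\ell},$$
which is at most $\varepsilon$ for large $\ell$. ∎

## 5 Limitations and Future Work

These are worst-case results. The constant $C$ is large and $\pi_0$ is very small, so they do not predict the gains from training schedules on images. We have not determined the best absolute constant. The reduction also needs schedules with many pieces.

We treat the stochastic sampler with bounded nonnegative weights. The probability-flow ODE does not satisfy (2) and would need a different argument. It would also be useful to identify conditions on the data under which gradient ascent finds a globally optimal schedule.

## 6 Conclusion

For rare classes, the constant weight $\min(W,1/\alpha)$ has the best worst-case approximation guarantee of any efficient guidance scheduler, up to an absolute constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The obstacle persists with exact scores. A single schedule must serve trajectories that need different weights at the same time, and reconciling those needs can encode an arbitrary constraint satisfaction problem.

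## A DEFERRED PROOFS

### A.1 Proof of Theorem 1, Section 3

Put $a=E^vA_\infty=2R(v)/\gamma$.

**Part 1.** Let $L_s$ be the density process of $P^w$ with respect to $P^v$. It is a continuous, uniformly integrable martingale. Let $\tau$ be the first time it reaches $2$. Then
$$E^v[L_\tau-1-\log L_\tau]=\frac12E^v\!\int_0^\tau(w-v)^2dA\le\frac{W^2a}2 .$$
The variable on the left is nonnegative and equals $1-\log2$ on $\{\tau<\infty\}$. Therefore
$$P^w(\tau<\infty)=2P^v(\tau<\infty)\le\tfrac72W^2a,\qquad E^wA_\tau=E^v[L_\tau A_\tau]\le2a .$$

The reward collected before $\tau$ is at most $\frac\gamma2E^wA_\tau\le\gamma a$. Since $G_\tau\ge M_\tau$ by (2), the reward collected afterwards is at most
$$E^w[G_\infty-G_\tau]\le E^w\big[(\ell+|M_\tau|)\mathbf 1_{\tau<\infty}\big]\le\tfrac72W^2a\ell+\sqrt7\,Wa .$$
The last step uses Cauchy–Schwarz and $E^wM_\tau^2=E^wA_\tau$. Adding the two bounds and substituting for $a$ proves part 1.

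**Part 2.** Let $V=1+\ell-G_\infty\ge1$. The hypothesis gives $E^wV\le1+\varepsilon\ell$. By the Donsker–Varadhan inequality,
$$E^v\log V\le\mathsf{KL}(P^v\|P^w)+\log E^wV\le\frac{W^2a}2+\log(1+\varepsilon\ell).$$
Concavity of the logarithm gives $\log V\ge(1-G_\infty^+/\ell)\log(1+\ell)$. Combining this with (3),
$$\log\frac{1+\ell}{1+\varepsilon\ell}\le\frac{W^2a}2+\frac{\log(1+\ell)}{\ell}\big((1+W)a+1\big).$$
Solving for $a$ yields $a\ge2W^{-2}\log(1/\varepsilon)-o(1)$. ∎

### A.2 Proof of Lemma 6, Section 4

**Encodings.** To each word $\omega\in\{+,-\}^j$ we attach a random encoding of a sign $\sigma$ into $\{\pm1\}^{2^j}$.

- The empty word encodes $\sigma$ as itself.
- The word $\omega+$ concatenates two independent $\omega$-encodings of $\sigma$.
- The word $\omega-$ draws a fresh fair sign $\xi$ and concatenates independent $\omega$-encodings of $\sigma\xi$ and $\xi$.

By induction, $\sigma$ is a function of its encoding $U$. The same recursion gives circuits of size $O(2^j)$ for $\mathbb E[e^{U\cdot y}|\sigma=\pm1]$.

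The channels $\sigma\mapsto sU+B_s$ are symmetric, and they are equivalent to the polar transforms of the binary-input Gaussian channel. Let $I_\omega(s)$ be the mutual information in bits, and let $Z_\omega(s)=\mathbb E\sqrt{1-\mu_s^2}$ be the Bhattacharyya parameter. We use the following standard relations (Arıkan, 2009; Hassani et al., 2014):
$$I_{\omega+}+I_{\omega-}=2I_\omega,\qquad 1-Z_\omega\le I_\omega\le\sqrt{1-Z_\omega^2},$$
$$Z_{\omega+}=Z_\omega^2,\qquad Z_\omega\sqrt{2-Z_\omega^2}\le Z_{\omega-}\le2Z_\omega-Z_\omega^2 .$$

**Polarization.** We recall the usual potential argument. Put $\psi(z)=\sqrt{z(1-z)}$ and $z=Z_\omega$. Since
$$1-z\sqrt{2-z^2}=\frac{(1-z^2)^2}{1+z\sqrt{2-z^2}}\le(1-z)(1-z^2),$$
the relations above give
$$\frac{\psi(Z_{\omega+})+\psi(Z_{\omega-})}2\le\psi(z)\,\frac{\sqrt{z+z^2}+\sqrt{(2-z)(1-z^2)}}2 .$$
The two radicands sum to $2-z^2+z^3$, so the last fraction is less than $1$ for $0<z<1$. It equals $1/\sqrt2$ at both endpoints. Its maximum $\lambda$ on $[0,1]$ is therefore less than $1$. Consequently, at every $s$, the average of $\psi(Z_\omega(s))$ over words of length $j$ is at most $\lambda^j$.

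**A word that switches inside the window.** The bounds on $I_\omega$ imply
$$\big|I_\omega-\mathbf 1_{Z_\omega\le1/2}\big|\le2\psi(Z_\omega).$$
The average of $I_\omega(s)$ over words is $I_\emptyset(s)$. By the I-MMSE identity (Guo et al., 2005), $I_\emptyset'(s)=\mathrm{mmse}(s)/(2\log2)$, which is at least an absolute constant $c_0>0$ on $[1,2]$. The fraction of words with
$$Z_\omega(s_+)\le\tfrac12<Z_\omega(s_-)$$
is thus at least $c_0(s_+-s_-)-4\lambda^j$.

By Markov's inequality, the fraction with $\psi(Z_\omega)>\sqrt{\eta/8}$ at either endpoint is at most $2\lambda^j\sqrt{8/\eta}$. Hence, for some $j=O\big(\log\frac1{\eta(s_+-s_-)}\big)$, there is a word with
$$Z_\omega(s_+)\le\eta/4,\qquad Z_\omega(s_-)\ge1-\eta/4 .$$

**Finding the word.** We use quantized density evolution, in the spirit of Tal and Vardy (2013). Given $\sigma=1$, the variable $\Lambda=\operatorname{artanh}\mu_s$ has law $\mathcal N(s,s)$ for the empty word. The two transforms map independent copies $\Lambda,\Lambda'$ to
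$$\Lambda+\Lambda'\qquad\text{and}\qquad\operatorname{artanh}(\tanh\Lambda\tanh\Lambda').$$
Both maps are $1$-Lipschitz in each argument, so each level at most doubles an error in Wasserstein-1 distance. Moreover $Z_\omega=\mathbb E\operatorname{sech}\Lambda$, and $\operatorname{sech}$ is $1$-Lipschitz.

Truncate the initial Gaussian, and round at each level to a grid whose mesh is a small multiple of $\eta2^{-j}$. This computes all $2^j$ parameters at both endpoints to within $\eta/8$, in polynomial time. We thereby find a word with $Z_\omega(s_+)\le\eta/2$ and $Z_\omega(s_-)\ge1-\eta/2$. The lemma follows from
$$1-\mu^2\le\sqrt{1-\mu^2}\le1-\mu^2/2. \qquad ∎$$

### A.3 Proof of Proposition 7, Section 4

Under $\mathbb P$, the block trajectories $y^1,\dots,y^n$ are independent. The unconditional drift is Lipschitz, so $(\mathcal F_s)$ is a Brownian filtration and all its martingales are continuous.

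**Ideal signs.** Let $\mu$ and $\mu'$ be the posterior means of $\sigma_i$ at times $t_{i-1}$ and $t_i$. The variable $\mu'$ is a nonconstant real-analytic function of $y^i_{t_i}$, which has a density given $\mathcal F_{t_{i-1}}$. So the conditional law of $\mu'$ has no atoms.

Let $c_i\in[-1,1]$ be its smallest conditional median, and put $\tilde\sigma_i=\operatorname{sign}(\mu'-c_i)$. This sign depends only on block $i$ and is exactly fair given $\mathcal F_{t_{i-1}}$. Therefore
$$\mathbb E\sigma_i\tilde\sigma_i=\mathbb E|\mu'-c_i|\ge\mathbb E(\mu'-c_i)\mu'=\mathbb E\mu'^2-\mathbb E\,c_i\mu\ge1-\eta-\sqrt\eta .$$
Since $\eta=n^{-4}$, a union bound gives
$$\mathbb P(\sigma\ne\tilde\sigma)\le1/n. \tag{5}$$

**Part 1.** Put $\varphi^i_s=1+\beta\,\mathbb E[\tilde\sigma_i|\mathcal F_s]$ and $N^i=\int d\varphi^i/\varphi^i$. The martingale $\varphi^i$ equals $1$ before window $i$ and $1+\beta\tilde\sigma_i$ after it. The activity $\tilde\chi_i$ of slot $i$ is known at time $t_{i-1}$. Hence
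$$\tilde h_s=\pi\prod_i(\varphi_s^i)^{\tilde\chi_i},\qquad \tilde N:=\int\frac{d\tilde h}{\tilde h}=\sum_i\tilde\chi_iN^i .$$
Define $\tilde A=\langle\tilde N\rangle$, and define $\tilde P^w$ by (1) with $\tilde N$ in place of $N$.

Both $h_s$ and $\tilde h_s$ take values in $[b,1]$, where $b=\pi(1-\beta)^K$. The processes $N$, $\tilde N$ and $N^i$ are therefore integrals of bounded processes against bounded martingales, so they lie in BMO. The stochastic exponential of a continuous BMO martingale is uniformly integrable (Kazamaki, 1994). Thus all the exponentials used here are probability densities on $\mathcal F_\infty$. Girsanov's theorem and Itô's formula give (2) for $\tilde G$, and (3) follows as before.

**Part 2.** We have
$$\frac{d\tilde P^w}{d\mathbb P}=\prod_iD_i^{\tilde\chi_i},\qquad D_i=\mathcal E\Big(\int(1+w)\,dN^i\Big)_\infty .$$
For a schedule, $D_i$ has mean one and depends only on $y^i$ and on $w$ in window $i$. Integrate out the blocks from last to first. Given $y^1,\dots,y^{i-1}$, block $i$ keeps its $\mathbb P$-law if the slot is passive, and is reweighted by $D_i$ if it is active. The same argument applies when the schedule in window $i$ is chosen from the earlier signs.

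It remains to analyze an active slot. Write $E_i$ for expectation under $D_i\mathbb P$, and put $\varphi=\varphi^i$ and $S=\langle N^i\rangle$. Up to local martingale terms, Itô's formula gives
$$d(\varphi-1)^2=\big[\varphi^2+2(1+w)\varphi(\varphi-1)\big]\,dS,\qquad d(1/\varphi)=-\frac w\varphi\,dS .$$
Because $|\varphi-1|\le\beta\le\frac1{10(1+W)}$, the bracket lies in $[\frac12,\frac32]$. Both $(\varphi-1)^2$ and $1/\varphi$ are bounded, so we may localize and take expectations. Since $(\varphi_\infty-1)^2=\beta^2$, the first identity yields
$$\tfrac23\beta^2\le E_iS_\infty\le2\beta^2 .$$
Since $1/\varphi_\infty=(1-\beta\tilde\sigma_i)/(1-\beta^2)$, the second yields
$$\theta_i=\beta+\frac1\beta E_i\!\int w\,\frac{1-\beta^2}{\varphi}\,dS .$$
The fraction in the integrand lies in $[0.9,1.1]$. Thus $\theta_i=\beta$ when $w=0$, and $\theta_i\ge\beta+0.6W\beta$ when $w=W$. In all cases, $\theta_i\le\beta+2.2W\beta\le\frac12$.

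**Part 3.** It suffices to prove convergence along an arbitrary sequence of programs, rules and integrands with $n\to\infty$.

By (5), $\mathbb E(h_\infty-\tilde h_\infty)^2\le1/n$. The Itô isometry and Doob's inequality show that $\langle h-\tilde h\rangle_\infty$ and $\sup_s|h_s-\tilde h_s|$ tend to zero in $\mathbb P$-probability. Since $\mathbb E\langle\tilde h\rangle_\infty\le1$, so does
$$\langle N-\tilde N\rangle_\infty\le2b^{-2}\langle h-\tilde h\rangle_\infty+2b^{-4}\sup_s|h_s-\tilde h_s|^2\,\langle\tilde h\rangle_\infty .$$
The means of $A_\infty$ and $\tilde A_\infty$ under $\mathbb P$ are at most $b^{-2}$. The Kunita–Watanabe inequality and (1) now give
$$\int|dA-d\tilde A|\to0,\qquad \log\frac{d\tilde P^w}{dP^w}\to0 \tag{6}$$
in $\mathbb P$-probability.

By (3), $\mathsf{KL}(P^w\|\mathbb P)\le(1+W)^2\ell$. For any event $\mathcal B$,
$$P^w(\mathcal B)\le\frac{\mathsf{KL}(P^w\|\mathbb P)+\log2}{\log(1/\mathbb P(\mathcal B))}.$$
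So (6) also holds in $P^w$-probability, and $P^w(\sigma\ne\tilde\sigma)\to0$. It follows that
$$\mathrm{TV}(P^w,\tilde P^w)=E^w\big(1-d\tilde P^w/dP^w\big)^+\to0,$$
which proves the claim about the output laws.

These facts also show that $\int f\,dA$ under $P^w$ and $\int f\,d\tilde A$ under $\tilde P^w$ have asymptotically equal expectations after clipping to any fixed interval $[-T,T]$. By (3),
$$E^wA_\infty^2=2E^w\!\int(A_\infty-A_s)\,dA_s\le8\log^2(1/b),$$
and the same bound holds for $\tilde E^w\tilde A_\infty^2$. Clipping therefore changes each expectation by at most $8\log^2(1/b)/T$. Letting $T\to\infty$ completes the proof. ∎

### A.4 Proofs of Corollaries 3, 4 and 5, Section 3

**Corollary 3.** Apply Theorem 2 with $\varepsilon=\frac12$. In the Yes case, $\mathrm{OPT}/\rho\ge C\gamma/W^2$. In the No case, $\mathrm{OPT}\le(\log2)\,C\gamma/W^2$. This proves the first claim.

For the second, it suffices to estimate the reward of a returned schedule to a fixed accuracy in randomized polynomial time. By Proposition 7, the reward collected after $s=2$ is $o(1)$.

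On the hypercube, the denoisers are bounded by $\sqrt d$, are $d$-Lipschitz in $y$, and have no explicit dependence on $s$. Freeze them on a grid of mesh $\delta$ in $[0,2]$ that contains the schedule's breakpoints. By Girsanov's theorem, this changes the path law by $\mathrm{poly}(d)\,\delta$ in KL divergence. The integrand in (4), taken with respect to $ds$, is bounded and Lipschitz in $y$ with polynomial constants. An inverse-polynomial mesh and polynomially many simulated paths therefore suffice. ∎

**Corollary 4.** Apply Section 4.3 to the sixteen constraints "$z=u$", one for each $u\in\{0,1\}^4$. Every assignment satisfies exactly one of them, so the model is in the No case.

In each round, a rule can read $u$ from the ideal signs of the selection slots and then play the assignment $u$. Proposition 7 covers this rule, and the argument for satisfiable lists applies unchanged. Taking $\varepsilon=\frac12$ gives the lower bound on the ratio. Theorem 1 and $\mathrm{OPT}\ge R(v)$ give the upper bound. ∎

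**Corollary 5.** Take $\varepsilon=\frac12$, and choose $\beta$ as in Section 4.3 with the extra requirement $\pi(1+\beta)\le1$. Put $\pi'=\pi(1-\beta)^{n_0}$ and $\ell'=\log(1/\pi')$. Fix $n_0$ so large that the program of Section 4.3, with prior $\pi'$, has ideal optimum at least $\ell'/2$ in the Yes case and at most $\ell'/16$ in the No case.

Start from prior $\pi$ with a prefix of $n_0$ slots. They are active until the first positive sign has been read, after which all slots are passive. If all $n_0$ signs are negative, launch a suffix program with prior $\pi'$.

By part 2 of Proposition 7, the ideal optimum of the whole program is
$$\Phi(x)=\sup_w\big(r(w)+p(w)\,x\big),$$
where $x$ is the ideal optimum of the suffix. Here $w$ ranges over schedules for the prefix, $r(w)$ is the prefix reward, and $p(w)\ge4^{-n_0}$ is the launch probability. Hence
$$\Phi(x')-\Phi(x)\ge4^{-n_0}(x'-x)\qquad\text{for }x'\ge x.$$

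Build one model whose suffix is the program for the input list. Build a reference model whose suffix uses two passive slots to launch, with probability $1/4$, the program for a fixed satisfiable list. The reference suffix has ideal optimum $x_0\in[\ell'/8,\ell'/4]$. Pad both programs to the same large number of slots, so that they share the same timed bits and the same $\Phi$.

The difference $\Phi(x)-\Phi(x_0)$ is at least $4^{-n_0}\ell'/4$ in the Yes case and at most $-4^{-n_0}\ell'/16$ in the No case. By part 3 of Proposition 7, estimates of the two true optima to within $\eta=4^{-n_0}\ell'/64$ determine its sign, and so decide the input list. ∎
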